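# A matrix-interval criterion for the convergence factor of regularized HSS iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Hermitian and skew-Hermitian splitting (RHSS) iteration method is known to converge for nonsingular stabilized saddle-point problems with a Hermitian positive definite leading block $B$ and a Hermitian positive semidefinite stabilization block. We strengthen this theorem to a necessary and sufficient condition for a prescribed convergence factor on each individual problem. For every $r<1$ above an explicit threshold $\sigma$, the Hermitian regularization matrices that give a factor below $r$ form an explicit, possibly empty, matrix interval. The threshold is zero when the iteration parameter satisfies $\alpha\le\lambda_{\min}(B)$, and in general it cannot be lowered. We also prove an error bound with a dimension-free constant and show that, for $\alpha<\lambda_{\min}(B)$, the regularization matrix may vary from step to step. An explicit choice of parameters gives a factor of at most $[(\sqrt\kappa-1)/(\sqrt\kappa+1)]^{1/2}$, where $\kappa$ is the condition number of $B$. For $\kappa\ge4$ no smaller bound in terms of $\kappa$ is possible, even if all parameters are tuned to the problem.

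*Keywords:* stabilized saddle-point problem; Hermitian and skew-Hermitian splitting; regularization matrix; convergence factor; optimal parameters; preconditioning.

## 1. Introduction

We study the stabilized saddle-point problem

$$Ax\equiv\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}\equiv b,\tag{1.1}$$

whose blocks $B\in\mathbb C^{p\times p}$, $C\in\mathbb C^{q\times q}$ and $E\in\mathbb C^{p\times q}$ satisfy

$$B\succ O,\qquad C\succeq O,\qquad \operatorname{null}(C)\cap\operatorname{null}(E)=\{0\}.\tag{1.2}$$

Here $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is Hermitian positive definite (semidefinite). We write $x_*$ for the unique solution, $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm. The extreme eigenvalues of $B$ are $\mu_{\min}$ and $\mu_{\max}$, and $\kappa=\mu_{\max}/\mu_{\min}$.

The *Hermitian and skew-Hermitian splitting* (HSS) iteration method of Bai *et al.* (2003) was applied to saddle-point problems by Benzi & Golub (2004). For $C=O$, Bai & Benzi (2017) added a regularization matrix $Q$ and obtained the *regularized HSS* (RHSS) method. Bai (2018, Theorem 3.1) carried the method over to (1.1) and proved that its iteration matrix $L$ satisfies $\rho(L)<1$ for every iteration parameter $\alpha>0$, normalization parameter $\omega\ge0$ and $Q\succeq O$. He also noted that $\alpha I+Q+\omega C\succ O$ suffices. That theorem gives no rate, and the parameters in that paper are found by trial runs. Related convergence theorems cover non-Hermitian leading blocks (Cao, 2018) and singular problems (Chao *et al.*, 2018).

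Exact convergence factors and optimal parameters were obtained by Bai *et al.* (2004) and Bai & Golub (2007). They assume that $C=O$ and that the shift of the leading block is proportional to $B$, so that the iteration decouples into blocks of order at most two; see also Bai (2009). For $C=Q=O$, Simoncini & Benzi (2004) gave eigenvalue bounds and proved that the spectrum is real if $\alpha\le\mu_{\min}/2$. Masoudi & Salkuyeh (2025) allow an arbitrary positive definite shift matrix, which covers the RHSS method, but their formula for the spectral radius involves the eigenvectors of the iteration matrix. The tight worst-case rates of Giselsson & Boyd (2017) for Peaceman–Rachford splitting require one of the two parts to be strongly convex, whereas both parts of the RHSS splitting have singular Hermitian parts. For the related alternating direction method of multipliers, Zhang & White (2018) analysed real and non-real eigenvalues separately, as we do here.

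In this paper we characterize the regularization matrices that achieve a prescribed convergence factor on a given problem. Put

$$R=\alpha I+Q+\omega C,\qquad W=(\alpha I+B)^{-1}(\alpha I-B),\qquad \sigma=\max\Big\{0,\frac{\alpha-\mu_{\min}}{\alpha+\mu_{\min}}\Big\}^{1/2},\tag{1.3}$$

and

$$\Phi(\lambda)=\frac{1+\lambda}{1-\lambda}\Big[C+\frac1\alpha E^*(\lambda I+W)(\lambda I-W)^{-1}E\Big].\tag{1.4}$$

The function $\Phi$ depends on neither $Q$ nor $\omega$. Our main theorem states that, for $\sigma<r<1$ and every Hermitian $Q$ for which the method is defined,

$$\rho(L)<r\quad\Longleftrightarrow\quad rI+W\succ O\ \text{ and }\ \Phi(-r)\prec R\prec\Phi(r).$$

It also shows that $R\succ O$ is necessary for convergence. No commutativity or rank condition is added to (1.2). The criterion determines $\rho(L)$ whenever $\rho(L)>\sigma$, and always when $\alpha\le\mu_{\min}$. For $r\le\sigma$ the set in question need not be convex, so no interval description can hold there in general. To our knowledge, no such criterion was available even for $C=O$.

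We then bound the error after finitely many steps. For $\alpha<\mu_{\min}$ we find one inner product in which the iteration matrices for all $Q$ are self-adjoint. Finally, we reduce the minimization of $\max\{\rho(L),\sigma\}$ over all parameters to a one-dimensional search, and give explicit parameters whose convergence bound depends on $\kappa$ alone.

Section 2 recalls the method and computes its characteristic polynomial. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Section 5 concludes.

## 2. The RHSS iteration method

Let $\alpha>0$, let $\omega$ be real and let $Q$ be Hermitian. The RHSS method of Bai (2018) is induced by the splitting $A=M-N$ with

$$M=\frac12\begin{pmatrix}\alpha I+B&\frac1\alpha(\alpha I+B)E\\-E^*&R+C\end{pmatrix},\qquad N=\frac12\begin{pmatrix}\alpha I-B&-\frac1\alpha(\alpha I-B)E\\E^*&R-C\end{pmatrix}.\tag{2.1}$$

Its iteration matrix is $L=M^{-1}N$, and $M$ is the RHSS preconditioner. Since $Q$ and $\omega$ enter only through $R$, we take $R$ as the free matrix and write $L(R)$ when needed. By (1.2), the matrices

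$$D=C+\frac1\alpha E^*E\qquad\text{and}\qquad S=C+E^*B^{-1}E$$

are positive definite. Block elimination gives $\det(2M)=\det(\alpha I+B)\det(R+D)$. We therefore call $R$ *admissible* if it is Hermitian and $R+D$ is nonsingular. Every $R\succ O$ is admissible.

**The RHSS iteration method (residual-updating form).** For $k=0,1,2,\ldots$, let $f^{(k)}$ and $g^{(k)}$ be the two blocks of $b-Ax^{(k)}$, and

(i) solve $(\alpha I+B)s=2f^{(k)}$;

(ii) solve $(R+D)d=E^*s+2g^{(k)}$;

(iii) set $y^{(k+1)}=y^{(k)}+s-\frac1\alpha Ed$ and $z^{(k+1)}=z^{(k)}+d$.

The matrix $W$ is Hermitian, and its extreme eigenvalues

$$\nu_{\min}=\frac{\alpha-\mu_{\max}}{\alpha+\mu_{\max}},\qquad \nu_{\max}=\frac{\alpha-\mu_{\min}}{\alpha+\mu_{\min}}$$

lie in $(-1,1)$. From (2.1),

$$2(\lambda M-N)=\begin{pmatrix}(\alpha I+B)(\lambda I-W)&\frac1\alpha(\alpha I+B)(\lambda I+W)E\\-(\lambda+1)E^*&(\lambda-1)R+(\lambda+1)C\end{pmatrix}.\tag{2.2}$$

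At $\lambda=1$ the Schur complement of the leading block is $2S$, so $1$ is not an eigenvalue of $L$. If $\lambda\ne1$ is not an eigenvalue of $W$, the Schur complement is $(1-\lambda)(\Phi(\lambda)-R)$, and

$$\det(\lambda I-L)=\frac{\det\big[(1-\lambda)(\Phi(\lambda)-R)\big]\,\det(\lambda I-W)}{\det(R+D)}.\tag{2.3}$$

Such a $\lambda$ is thus an eigenvalue of $L$ exactly when $\Phi(\lambda)-R$ is singular.

In the special case $C=O$, $E=I$, the numerator in (2.3) is the determinant of $(R+D)(\lambda^2I+W)-\lambda(R-D)(I+W)$. A similarity with $(I+W)^{1/2}$ then gives

$$\det(\lambda I-L)=\det(\lambda^2I-\lambda\Sigma+W),\qquad \Sigma=(I+W)^{1/2}(R+D)^{-1}(R-D)(I+W)^{1/2}.\tag{2.4}$$

Here $\Sigma$ is Hermitian because $D=I/\alpha$.

## 3. Convergence and preconditioning properties

We begin with the main theorem. Its proof locates real eigenvalues through the definiteness of a Hermitian matrix function, a technique familiar from overdamped systems (Duffin, 1955).

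**Theorem 3.1** Let problem (1.1) satisfy (1.2), let $\alpha>0$ and let $R$ be admissible. Then:

(i) every non-real eigenvalue $\lambda$ of $L$ satisfies $|\lambda|\le\sigma$;

(ii) $\rho(L)<1$ if and only if $R\succ O$;

(iii) for $\sigma<r<1$, we have $\rho(L)<r$ if and only if

$$r+\nu_{\min}>0\qquad\text{and}\qquad\Phi(-r)\prec R\prec\Phi(r).\tag{3.1}$$

*Proof.* Let $v_1,\ldots,v_p$ be orthonormal eigenvectors of $W$, with eigenvalues $\nu_1,\ldots,\nu_p$. Put $\nu_0=0$, $D_0=C$ and $D_j=\frac1\alpha E^*v_jv_j^*E$ for $j\ge1$. The $D_j$ are positive semidefinite and sum to $D$. Hence any combination of $D_0,\ldots,D_p$ with positive coefficients is positive definite. Also, $\nu_j\le\sigma^2$ for all $j\geq 0$.

For $\lambda\notin\{1,\nu_0,\ldots,\nu_p\}$ we have

$$\Phi(\lambda)=\sum_{j=0}^p h(\lambda,\nu_j)D_j,\qquad h(\lambda,\nu)=\frac{(1+\lambda)(\lambda+\nu)}{(1-\lambda)(\lambda-\nu)}.\tag{3.2}$$

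Multiplying out shows that

$$h=\frac{1+\chi}{1-\chi},\qquad\text{where}\quad\chi=\chi(\lambda,\nu)=\frac{\lambda+\nu/\lambda}{1+\nu}.\tag{3.3}$$

Consequently,

$$\operatorname{Im}h=\frac{2(1-\nu/|\lambda|^2)}{(1+\nu)|1-\chi|^2}\operatorname{Im}\lambda,\qquad \frac{\partial h}{\partial\lambda}=\frac{2(1-\nu/\lambda^2)}{(1+\nu)(1-\chi)^2}.\tag{3.4}$$

Let $\lambda$ be non-real with $|\lambda|>\sigma$. By (3.4), every $\operatorname{Im}h(\lambda,\nu_j)$ is a positive multiple of $\operatorname{Im}\lambda$. So $z^*(\Phi(\lambda)-R)z$ has nonzero imaginary part for each $z\ne0$, and $\Phi(\lambda)-R$ is nonsingular. By (2.3) this proves (i).

From now on $\lambda$ is real, so that $\Phi(\lambda)$ is Hermitian. Put $\tau=\max\{\sigma,-\nu_{\min}\}$. Then $|\nu_j|\le\tau<1$ for all $j$, and (3.2) and (3.4) give three facts.

(a) $\Phi$ is continuous and increasing on $(\sigma,1)$ and on $[-1,-\tau)$.

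(b) $\Phi(\lambda)\succ O$ for $\tau<|\lambda|<1$, $\Phi(-1)=O$, and $\Phi(\lambda)\prec O$ for $|\lambda|>1$.

(c) Each $h(\lambda,\nu_j)$ tends to $+\infty$ as $\lambda\uparrow1$, to $-\infty$ as $\lambda\downarrow1$, and to $-1$ as $|\lambda|\to\infty$.

We also use repeatedly that a continuous family of nonsingular Hermitian matrices on an interval has constant inertia.

If $R\succ O$, then (b) excludes eigenvalues in $(-\infty,-1]$ and $(1,\infty)$. As $1$ is not an eigenvalue, (i) gives $\rho(L)<1$.

Conversely, let $\rho(L)<1$. Then $\Phi(\lambda)-R$ is nonsingular on both of these half-lines. By (c) it is negative definite just to the right of $1$, and hence on all of $(1,\infty)$. Its limit at $\pm\infty$ is the nonsingular matrix $-(R+D)$, which must therefore be negative definite. It follows that $\Phi(\lambda)-R\prec O$ on $(-\infty,-1]$. Taking $\lambda=-1$ gives $R\succ O$, and (ii) is proved.

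Now assume (3.1). Then $r>\tau$ and $R\succ\Phi(-r)\succ O$, so $\rho(L)<1$. By (a),

$$\Phi(\lambda)\succeq\Phi(r)\succ R\quad(r\le\lambda<1),\qquad \Phi(\lambda)\preceq\Phi(-r)\prec R\quad(-1\le\lambda\le-r).$$

Neither interval contains an eigenvalue of $L$. Together with (i), this gives $\rho(L)<r$.

Finally, assume $\rho(L)<r$. Then $R\succ O$ by (ii). The matrix $\Phi(\lambda)-R$ is nonsingular on $[r,1)$ and positive definite near $1$, so $R\prec\Phi(r)$.

Suppose that $\nu_{\min}\le-r$, and choose $j\geq1$ with $\nu_j=\nu_{\min}$. On $[-1,\nu_{\min})$ the matrix $\Phi(\lambda)-R$ is nonsingular, and it equals $-R$ at $\lambda=-1$. All coefficients in (3.2) are non-negative on this interval, because $\tau=-\nu_{\min}$. Therefore

$$h(\lambda,\nu_{\min})D_j\preceq\Phi(\lambda)\prec R\qquad(-1\le\lambda<\nu_{\min}).$$

Since $h(\lambda,\nu_{\min})\to+\infty$ as $\lambda\uparrow\nu_{\min}$, we get $D_j=O$, that is, $E^*v_j=0$. By (2.2), the vector with blocks $v_j$ and $0$ is then an eigenvector of $L$ for the eigenvalue $\nu_{\min}$. This contradicts $\rho(L)<r$.

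Hence $r+\nu_{\min}>0$. Now $\Phi(\lambda)-R$ is continuous and nonsingular on $[-1,-r]$ and negative definite at $-1$, so $\Phi(-r)\prec R$. □

For $R\succ O$, Theorem 3.1 gives the formula

$$\hat\rho:=\max\{\rho(L),\sigma\}=\inf\{r\in(\tau,1):\ \Phi(-r)\prec R\prec\Phi(r)\}.$$

In particular, for fixed $\alpha$ and $\omega$, the sublevel sets of $\hat\rho$ as a function of $Q$ are convex. Moreover, each eigenvalue of the preconditioned matrix $M^{-1}A=I-L$ lies in the interval $(0,2)$ or within distance $\sigma$ of $1$. All of them are real if $\alpha\le\mu_{\min}$.

Since $L$ may be defective, its spectral radius need not describe the first iterations. The next theorem bounds the error at every step in terms of $\hat\rho$. It uses the scaling from the proof of Bai (2018, Theorem 3.1):

$$P=\begin{pmatrix}\alpha I&O\\O&R\end{pmatrix},\qquad G=P^{-1/2}\begin{pmatrix}O&E\\-E^*&C\end{pmatrix}P^{-1/2},\qquad Z=(I+G)P^{1/2}.$$

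**Theorem 3.2** Let problem (1.1) satisfy (1.2), and let $\alpha>0$ and $R\succ O$. For $\hat\rho<r\le1$ and all $k\ge0$,

$$\|Z(x^{(k)}-x_*)\|\le\frac{1-\sigma^2}{r^2-\sigma^2}\,r^k\,\|Z(x^{(0)}-x_*)\|.$$

For $r^2=(1+\hat\rho^2)/2$ the constant in front of $r^k$ is at most $2$.

*Proof.* Let $K=(I-G)(I+G)^{-1}$ and $J=\operatorname{diag}(I,-I)$. Since $G+G^*\succeq O$, we have $\|K\|\le1$. Since $JGJ=G^*$, the matrix $Y=JK$ is Hermitian. With $X=\operatorname{diag}(W,-I)$, (2.1) gives

$$ZLZ^{-1}=\operatorname{diag}(W,I)\,K=XY.$$

It suffices to bound the powers of the adjoint $T=YX$.

The spectrum of $X$ lies in $[-1,\sigma^2]$, so $(I+X)(\sigma^2I-X)\succeq O$. Hence

$$T^*T\preceq X^2\preceq\sigma^2I-(1-\sigma^2)X.$$

Multiply by $(T^k)^*$ on the left and by $T^k$ on the right. Because $T^*X=XT$, we have $(T^k)^*XT^k=XT^{2k}$, and therefore

$$\|T^{k+1}\|^2\le\sigma^2\|T^k\|^2+(1-\sigma^2)\|T^{2k}\|.\tag{3.5}$$

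The number $m=\sup_{k\ge0}r^{-k}\|T^k\|\geq 1$ is finite because $r>\rho(T)$. If $m=1$, the asserted bound holds. Otherwise, divide (3.5) by $r^{2k}$ and take the supremum over $k$. This gives $r^2m^2\le\sigma^2m^2+(1-\sigma^2)m$, that is, $m\le(1-\sigma^2)/(r^2-\sigma^2)$. The last assertion follows from $\hat\rho\ge\sigma$. □

For $\alpha<\mu_{\min}$ more is true. Define a positive definite matrix $H$ by

$$\|x\|_H^2=x^*Hx=\alpha^2u^*B(B^2-\alpha^2I)^{-1}u+z^*Sz,\qquad u=y+B^{-1}Ez.$$

Inner products that symmetrize saddle-point matrices go back to Bramble & Pasciak (1988); see also Benzi & Simoncini (2006). The one above does not depend on $R$.

**Theorem 3.3** Let problem (1.1) satisfy (1.2), and let $0<\alpha<\mu_{\min}$. For every admissible $R$, the matrices $L$ and $M^{-1}A$ are self-adjoint in the $H$-inner product. If step $j$ of the RHSS method uses an admissible matrix $R_j$, then

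$$\|x^{(k)}-x_*\|_H\le\prod_{j=0}^{k-1}\rho\big(L(R_j)\big)\,\|x^{(0)}-x_*\|_H.$$

In particular, the iteration converges whenever $c_1I\preceq R_j\preceq c_2I$ for all $j$, with constants $c_2\ge c_1>0$.

*Proof.* Let $x^+=Lx$, so that $M(x^+-x)=-Ax$, and put $d=z^+-z$. The blocks of $Ax$ are $Bu$ and $Sz-E^*u$. The first block equation gives $y^+-y=-(I-W)u-\frac1\alpha Ed$. Substituting this into the definition of $u^+$ and into the second block equation, we obtain, for any $\alpha>0$,

$$u^+=Wu+\Big(B^{-1}-\frac1\alpha I\Big)Ed,\qquad (R+D)d=E^*(I+W)u-2Sz.\tag{3.6}$$

Set

$$U=\begin{pmatrix}(B^{-1}-\frac1\alpha I)E\\I\end{pmatrix},\qquad\Omega=\begin{pmatrix}\alpha^2B(B^2-\alpha^2I)^{-1}&O\\O&S\end{pmatrix}.$$

Since $I+W=2\alpha(\alpha I+B)^{-1}$, we have $2U^*\Omega=\big(-E^*(I+W),\ 2S\big)$. In the variables $(u,z)$ the iteration matrix is therefore

$$\operatorname{diag}(W,I)-2U(R+D)^{-1}U^*\Omega.$$

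Multiplying it by $\Omega$ on the left gives a Hermitian matrix. Thus $L$ and $I-L$ are $H$-self-adjoint, and $\|L\|_H=\rho(L)$. The product bound follows.

Finally, $\rho(L(R))$ is continuous on the compact set $c_1I\preceq R\preceq c_2I$. Its maximum there is less than $1$ by Theorem 3.1(ii). □

We turn to the choice of parameters. For $\|W\|<r<1$ define

$$\Delta(\alpha,r)=\alpha C+E^*(I+W)(r^2I+W)(r^2I-W^2)^{-1}E.$$

**Theorem 3.4** Let problem (1.1) satisfy (1.2), and let $0<r<1$.

(i) Fix $\alpha>0$ with $\sigma<r$. An admissible $R$ with $\rho(L)<r$ exists if and only if

$$r+\nu_{\min}>0\qquad\text{and}\qquad\Delta(\alpha,r)\succ O.\tag{3.7}$$

In that case $R=\frac12[\Phi(r)+\Phi(-r)]$ is such a matrix.

(ii) A parameter $\alpha>0$ and an admissible $R$ with $\max\{\rho(L),\sigma\}<r$ exist if and only if (3.7) holds at $\alpha=\alpha_r:=\mu_{\min}(1+r^2)/(1-r^2)$.

*Proof.* For $|\nu|<r$, the function $h(r,\nu)$ is positive and increasing in $\nu$, and $h(-r,\nu)=1/h(r,\nu)$. Moreover,

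$$h(r,\nu)-h(-r,\nu)=\frac{4r}{1-r^2}\cdot\frac{(1+\nu)(r^2+\nu)}{r^2-\nu^2}.\tag{3.8}$$

Hence $\Phi(r)-\Phi(-r)=\frac{4r}{\alpha(1-r^2)}\Delta(\alpha,r)$. The interval in (3.1) is nonempty exactly when this difference is positive definite. It then contains its midpoint, which is positive definite and so admissible. This proves (i).

The condition $\sigma<r$ is equivalent to $\alpha<\alpha_r$, and at $\alpha=\alpha_r$ we have $\nu_{\max}=r^2<r$. As $\alpha$ grows, the eigenvalues of $W$ increase and its eigenvectors stay fixed. The expression (3.8) is increasing in $\nu$. So if (3.7) holds at some $\alpha<\alpha_r$, it holds at $\alpha_r$. Conversely, if it holds at $\alpha_r$, then by continuity it holds for slightly smaller $\alpha$. Now (ii) follows from (i). □

For a given problem, the infimum of $\hat\rho$ over all $\alpha$, $\omega$ and $Q$ can thus be found by bisection in $r$, with one definiteness test at each step. Testing (3.1) against multiples of $D$ gives a bound in closed form.

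**Theorem 3.5** Let problem (1.1) satisfy (1.2), and let $\alpha>0$ and $R\succ O$. Put $\delta=\rho\big((R+D)^{-1}(R-D)\big)$. Let $\nu=\nu_{\min}$ if $C=O$, and $\nu=\min\{\nu_{\min},0\}$ otherwise. Let $\psi$ be the largest modulus of a root of

$$\lambda^2-\delta(1+\nu)\lambda+\nu.\tag{3.9}$$

Then $\rho(L)\le\max\{\sigma,\psi\}<1$. Equality holds in the first inequality when $C=O$, $E=I$ and $R=\frac{1+\delta}{1-\delta}D$.

*Proof.* Since $R$ and $D$ are positive definite, $\delta<1$ and $t^{-1}D\preceq R\preceq tD$ with $t=(1+\delta)/(1-\delta)$. The polynomial (3.9) is positive at $\pm1$, and $|\nu|<1$. Hence $\psi<1$.

Take $\max\{\sigma,\psi\}<r<1$. Then $|\nu|\le\psi^2<r$, so $r+\nu_{\min}>0$. The polynomial is positive at $r$, which means that $\chi(r,\nu)>\delta$. Also $\chi(r,\nu)<1$, because $(1-r)(r-\nu)>0$. By (3.3), $h(r,\nu)>t$. As $\nu_j\ge\nu$ whenever $D_j\ne O$, (3.2) yields

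$$\Phi(-r)\preceq h(r,\nu)^{-1}D\prec R\prec h(r,\nu)D\preceq\Phi(r).$$

Theorem 3.1 gives $\rho(L)<r$, and the bound follows on letting $r$ decrease.

In the stated special case, (2.4) is the product of the quadratics $\lambda^2-\delta(1+\nu_j)\lambda+\nu_j$ for $1\le j\le p$. The factor for $\nu_{\min}$ has a root of modulus $\psi$. The factor for $\nu_{\max}$ has a root of modulus at least $|\nu_{\max}|^{1/2}\ge\sigma$. □

The choice $R=D$ makes $\delta=0$ and gives

$$\rho(L)\le\|W\|^{1/2}.\tag{3.10}$$

It corresponds to $Q=(1-\omega)C+\frac1\alpha E^*E-\alpha I$, which is case (a) of Bai (2018, Remark 3.3) with $\gamma=1/\alpha$.

**Theorem 3.6** Let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

(i) For every problem (1.1) satisfying (1.2), the choice $\alpha=\sqrt{\mu_{\min}\mu_{\max}}$, $R=D$ gives $\rho(L)\le\sqrt\theta$.

(ii) For every $\kappa\ge4$ and $\varepsilon>0$, there is such a problem, with $B$ of condition number $\kappa$, for which $\rho(L)>\sqrt\theta-\varepsilon$ for all $\alpha>0$ and all admissible $R$.

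*Proof.* In (i) we have $\|W\|=\theta$, so (3.10) applies.

For (ii) take $q\ge2$, $p=q+1$ and

$$B=\operatorname{diag}(I_{q-1},\kappa,1),\qquad E=\begin{pmatrix}I_q\\0\end{pmatrix},\qquad C=O.$$

The last component of $y$ decouples, and (2.4) gives

$$\det(\lambda I-L)=(\lambda-\nu_{\max})\det(\lambda^2I-\lambda\Sigma+W_1),$$

where $\Sigma$ is Hermitian and $W_1=\operatorname{diag}(\nu_{\max}I_{q-1},\nu_{\min})$.

Let $\alpha_1$ be the value of $\alpha$ at which $\nu_{\max}=\sqrt\theta$. The inequality $(\kappa-1)/(\kappa+1)>\sqrt\theta$ is equivalent to $\sqrt\kappa(\kappa-1)>\kappa+1$, which holds for $\kappa\ge4$. Hence $\alpha_1<\kappa$, and $c=(\kappa-\alpha_1)/(\kappa+\alpha_1)$ is positive. We distinguish three ranges of $\alpha$.

If $\alpha\le\sqrt\kappa$, then $\nu_{\min}\le-\theta$. For any $r>\rho(L)$, the Hermitian matrix $\lambda^2I-\lambda\Sigma+W_1$ is nonsingular for real $|\lambda|\ge r$ and positive definite for large $|\lambda|$. It is therefore positive definite at $\pm r$. Adding these two matrices gives $r^2I+W_1\succ O$, so $r^2>\theta$. Thus $\rho(L)\ge\sqrt\theta$.

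If $\alpha\ge\alpha_1$, then $\rho(L)\ge\nu_{\max}\ge\sqrt\theta$.

If $\sqrt\kappa<\alpha<\alpha_1$, then $\nu_{\max}>\theta$ and $\nu_{\min}<-c$. The $2q$ roots of the second factor have product $\det W_1$, so $\rho(L)\ge(c\,\theta^{q-1})^{1/(2q)}$. This exceeds $\sqrt\theta-\varepsilon$ when $q$ is large. □

**Remark 3.7** The results also cover inexact solution of step (ii) by any inner method. Let the data and iterates be real, let $\alpha<\mu_{\min}$ and $R=D$, and solve step (i) exactly. Suppose that step (ii) returns $\tilde d$ with $\|D^{1/2}(\tilde d-d)\|\le\eta\|D^{1/2}d\|$, where $\eta<1$ is fixed.

Following an idea of Bank *et al.* (1990), we write this as an exact solve with another matrix. A multiple of a Householder reflection provides a symmetric $\Gamma$ with $\|\Gamma\|\le\eta$ and $D^{1/2}\tilde d=(I-\Gamma)D^{1/2}d$. The inexact step is then an exact step with

$$R_k=2D^{1/2}(I-\Gamma)^{-1}D^{1/2}-D,\qquad \frac{1-\eta}{1+\eta}D\preceq R_k\preceq\frac{1+\eta}{1-\eta}D.$$

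By Theorem 3.3, the inexact iteration converges for every $\eta<1$.

## 4. Examples

The first two examples show that the restrictions in Theorems 3.1(iii) and 3.3 are needed. The third applies (3.10) to finite element problems.

**Example 4.1** Given $\sigma\in(0,1)$, take $p=q=2$, $\alpha=1$, $C=O$, $E=I$ and $B=\operatorname{diag}\big(\frac{1-\sigma^2}{1+\sigma^2},1\big)$. Then $W=\operatorname{diag}(\sigma^2,0)$, in agreement with (1.3). The positive definite matrices

$$R_\pm=(1+2\sigma^2)I\pm2\sigma\sqrt{1+\sigma^2}\begin{pmatrix}0&1\\1&0\end{pmatrix}\qquad\text{give}\qquad\Sigma=\pm\sigma\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

By (2.4), $\det(\lambda I-L(R_\pm))=(\lambda^2+\sigma^2)\lambda^2-\sigma^2\lambda^2=\lambda^4$. Both iteration matrices are therefore nilpotent.

At the midpoint of $R_+$ and $R_-$ the matrix $\Sigma$ is diagonal. The characteristic polynomial then has a monic quadratic factor with constant term $\sigma^2$, so $\rho(L)\ge\sigma$. Thus $\{R:\rho(L(R))<r\}$ fails to be convex for every $r\in(0,\sigma]$.

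**Example 4.2** Take $p=q=1$, $B=\mu$, $E=1$, $C=0$ and any $\alpha>\mu$. Put $\nu=(\alpha-\mu)/(\alpha+\mu)$, choose $\mu/\alpha<\delta<1$, and let $R_\pm=\frac{1\pm\delta}{1\mp\delta}D$. Each of these gives a convergent stationary iteration.

Since $(R_\pm+D)^{-1}=\alpha(1\mp\delta)/2$, (3.6) shows that $L(R_\pm)=L_0\pm\delta F$, where $L_0=L(D)$ and $F$ has rank one. By (2.4), these two matrices have trace $\pm\delta(1+\nu)$ and determinant $\nu$, and $L_0^2=-\nu I$. Hence $\operatorname{tr}F^2=(\operatorname{tr}F)^2=(1+\nu)^2$.

The product $L(R_+)L(R_-)$ therefore has trace $-2\nu-\delta^2(1+\nu)^2$ and determinant $\nu^2$. At $-1$ its characteristic polynomial equals

$$(1-\nu)^2-\delta^2(1+\nu)^2=(1+\nu)^2\big(\mu^2/\alpha^2-\delta^2\big)<0.$$

So the product has an eigenvalue below $-1$, and alternating between $R_+$ and $R_-$ diverges for some initial vectors.

**Example 4.3** In the boundary control and image inpainting problems of Bai (2018, Examples 4.1 and 4.2), $B$ is a mass matrix for linear and bilinear elements, respectively. The stationary RHSS iteration counts reported there grow as the mesh is refined.

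By Wathen (1987), the eigenvalues of $\operatorname{diag}(B)^{-1}B$ lie in $[1/2,2]$ for linear triangles and in $[1/4,9/4]$ for bilinear rectangles. Scale the first block row and column of (1.1) by $\operatorname{diag}(B)^{-1/2}$, and take $R=D$ for the scaled system. Then (3.10) gives

$$\rho(L)\le1/\sqrt3\quad(\text{linear elements},\ \alpha=1),\qquad \rho(L)\le1/\sqrt2\quad(\text{bilinear elements},\ \alpha=3/4).$$

These bounds hold for every mesh and for all $E$ and $C$ satisfying (1.2).

## 5. Concluding remarks

Under the assumptions of Bai's convergence theorem, two Hermitian matrix inequalities and one scalar inequality decide whether the RHSS convergence factor is below a given $r\in(\sigma,1)$. This determines the best regularization above the threshold. It also yields explicit parameters whose bound depends on $\kappa$ alone and is best possible for $\kappa\ge4$.

We have not characterized convergence factors below $\sigma$ when $\alpha>\mu_{\min}$. Example 4.1 shows that such factors occur and that minimizing them is a nonconvex problem. Non-Hermitian leading blocks and inexact solves with $\alpha I+B$ also lie outside the present analysis.
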